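\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\widetilde{\mathcal{X}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\prox}{Prox}

\title{A Short Convergence Proof for the Half-Space\\ Stochastic Projected Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Half-Space Stochastic Projected Gradient (HSPG) method of Chen et al.\ computes group-sparse solutions by deleting groups of variables that leave a half-space. We give a short, self-contained proof of its main convergence theorem. Near a minimizer, deletions can only reduce the distance to that minimizer, so the iterates converge by the classical argument for subgradient methods. A scalar recursion then shows that rare upward jumps of the step size delete every redundant group in finite time, which makes the gradient mapping tend to zero. The step sizes are explicit and have the original order $1/(\sqrt N t)$, and the conclusion holds for every realization of the mini-batches. One batch-size inequality points in opposite directions in the original statement and in its proof. We use the direction in the proof and show that the other makes the statement false.
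\end{abstract}

\section{Introduction}

Group-sparse regularization is used to remove whole blocks of parameters from a model, such as the filters of a neural network. For this purpose an algorithm must return exact zeros, which stochastic proximal methods often fail to do. \citet{hspg} designed HSPG to produce them. Their main result, Theorem~1 of that paper, says that the method converges to a stationary point once it comes close to a minimizer around which the loss is convex. This paper gives a simpler proof of that result.

\paragraph{Problem Setting.} Let $\G$ be a partition of $\{1,\dots,n\}$ into groups, let $[x]_g$ be the block of $x$ indexed by $g\in\G$, and let $\norm{\cdot}$ be the Euclidean norm. For $\lambda>0$, the problem is
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \Psi(x):=f(x)+\lambda\Omega(x),\qquad
f:=\frac1N\sum_{i=1}^N f_i,\qquad \Omega(x):=\sum_{g\in\G}\norm{[x]_g}.
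\end{equation}

\paragraph{Literature Review.} HSPG extends an orthant-based method for $\ell_1$ regularization \citep{orthant}. The convergence proof of \citet{hspg} uses eight lemmas, two corollaries and several rate theorems from other papers. It rests on a sufficient decrease inequality, which needs a Lipschitz constant for $\nabla\Psi$ on the nonzero groups. No uniform constant exists as a group approaches zero. \citet{oto} reuse the half-space step for network pruning, again with a sufficient decrease lemma. \citet{ada} obtain stronger guarantees for a different algorithm, AdaHSPG+, which adds variance reduction and adaptive support prediction. For finite identification by proximal methods, see \citet{nutini} and \citet{spstorm}.

Two of our ingredients are classical. One is the quasi-Fej\'er argument for subgradient methods \citep{ermoliev,alber}. The other is the constancy of the gradient on the solution set of a convex problem \citep{mangasarian}. We prove what we need of both. They do not suffice, because in a nonsmooth problem the iterates can converge while the stationarity residual stays large, as \citet{areces} emphasize. The ingredient that we believe to be new is Lemma~\ref{lem:delete}. Its schedule resembles the warm restarts of \citet{sgdr}, which serve a different purpose.

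\paragraph{Our Contributions.}
\begin{itemize}
\item \emph{Short Proof:} The convergence theorem follows from three short lemmas. We use no sufficient decrease inequality, Lipschitz constant, concentration inequality or rate theorem.
\item \emph{Theoretical Guarantee:} Under weaker assumptions than the original ones, every run converges, identifies the optimal support in finite time, and has a vanishing gradient mapping (Theorem~\ref{thm:main}). A supplement covers arbitrary batch sizes (Theorem~\ref{thm:any}).
\item \emph{Examples:} Two quadratic examples explain our reading of the batch-size condition and our choice of step sizes. The proofs do not depend on them.
\end{itemize}

\section{The HSPG method}

\paragraph{Initialization Stage.} The method starts with $N_{\mathcal P}$ proximal stochastic gradient steps. The convergence theorem assumes that some iterate $x_K$ with $K\ge N_{\mathcal P}$ is close to a minimizer, so this stage plays no further role. We renumber the iterations by $t=k-K+1$. Thus $x_1$ is the given iterate, and all later ones come from the second stage.

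\paragraph{Group-Sparsity Stage.} Write $\I^0(x)$ and $\I^{\ne0}(x)$ for the sets of zero and nonzero groups of $x$. Let $s(x)\in\partial\Omega(x)$ have blocks $[x]_g/\norm{[x]_g}$ on the nonzero groups and $0$ on the others. A mini-batch $\B$ is a nonempty subset of $\{1,\dots,N\}$, and $f_\B$ is the average of the $f_i$ over $\B$. Given $\epsilon\in[0,1)$, a step size $\alpha_t>0$ and a mini-batch $\B_t$, the Half-Space Step is
\begin{equation}\label{eq:step}
\begin{aligned}
y_t&=x_t-\alpha_t\big(\nabla f_{\B_t}(x_t)+\lambda s(x_t)\big),\\
[x_{t+1}]_g&=\begin{cases}
[y_t]_g&\text{if } [x_t]_g\ne0\text{ and }[y_t]_g^\top[x_t]_g\ge\epsilon\norm{[x_t]_g}^2,\\
0&\text{otherwise.}
\end{cases}
\end{aligned}
\end{equation}
In the first case we say that $g$ is \emph{kept}. A zero group stays zero forever. Expanding the inner product, as in \citet{hspg}, shows that a nonzero group is kept exactly when
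\begin{equation}\label{eq:test}
(1-\epsilon)\norm{[x_t]_g}\ \ge\ \alpha_t\big(\lambda+[\nabla f_{\B_t}(x_t)]_g^\top[s(x_t)]_g\big).
\end{equation}
The next lemma gives conditions under which a group cannot be kept forever. All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:delete}
Let $\delta>0$, and suppose that
\[
\sum_t\alpha_t=\infty,\qquad
\liminf_{t\to\infty}\frac{\alpha_{t+1}}{\alpha_t}\ge1,\qquad
\limsup_{t\to\infty}\frac{\alpha_{t+1}}{\alpha_t}>\frac{2\lambda}{\delta}.
\]
If $\norm{[\nabla f_{\B_t}(x_t)]_g}\le\lambda-\delta$ for all large $t$, then $[x_t]_g=0$ for all large $t$.
\end{lemma}

\paragraph{Intuition of the Step Sizes.} The regularizer shrinks such a group until its norm is at most $2\lambda$ times the previous step size. To be kept, it needs a norm of at least $\delta$ times the current step size. These two bounds conflict when the step size jumps.

\section{Convergence Analysis}

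Fix a local minimizer $x^*$ of \eqref{prob} and put $\Psi^*:=\Psi(x^*)$.

\begin{assumption}\label{as:smooth}
Every $f_i$ is continuously differentiable.
\end{assumption}

\begin{assumption}\label{as:margin}
There are $\delta_1,\delta_3>0$ such that $\norm{[x^*]_g}\ge2\delta_1$ for $g\in\I^{\ne0}(x^*)$, and $\norm{[\nabla f(x^*)]_g}\le\lambda-2\delta_3$ for $g\in\I^0(x^*)$.
\end{assumption}

\noindent\textbf{Notations:} Fix $R\in(0,\delta_1]$ and define
\[
\X:=\{x:\norm{x-x^*}\le R\},\qquad
H:=\lambda\sqrt{|\G|}+\max_i\max_{x\in\X}\norm{\nabla f_i(x)}.
\]
The sampling error and the mini-batch gradient mapping are
\[
e_t:=\nabla f_{\B_t}(x_t)-\nabla f(x_t),\qquad
\xi_{\alpha,\B}(x):=\frac1\alpha\Big(x-\prox_{\alpha\lambda\Omega}\big(x-\alpha\nabla f_\B(x)\big)\Big).
\]
Choose an integer $q>\max\{1,2\lambda/\delta_3\}$ and use the step sizes
\begin{equation}\label{eq:schedule}
\alpha_t:=\frac{c}{\sqrt N}\cdot\frac{q^{\lfloor\log_q t\rfloor}}{t^2},
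\qquad\text{with any}\quad 0<c\le\frac{(1-\epsilon)R}{32H}.
\end{equation}

\noindent\textbf{Remark:} We have $c/(q\sqrt N t)\le\alpha_t\le c/(\sqrt N t)$. The ratio $\alpha_{t+1}/\alpha_t$ equals $qt^2/(t+1)^2$ when $t+1$ is a power of $q$, and $t^2/(t+1)^2$ otherwise. So \eqref{eq:schedule} meets the three conditions of Lemma~\ref{lem:delete} with $\delta=\delta_3$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:margin} hold, let $f$ be convex on $\X$, let $\epsilon\in[0,1)$, and let $\norm{x_1-x^*}\le R/2$. Run \eqref{eq:step} with the step sizes \eqref{eq:schedule} and any mini-batches with $|\B_t|\ge\min\{t,N\}$. Then, for every realization of the mini-batches:
\begin{enumerate}
\item[(i)] $x_t$ converges to a stationary point $\bar x$ of $\Psi$ with $\Psi(\bar x)=\Psi^*$;
\item[(ii)] $\I^0(x_t)=\I^0(x^*)$ for all large $t$;
\item[(iii)] $\xi_{\alpha_t,\B_t}(x_t)\to0$.
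\end{enumerate}
Moreover, $\E\norm{\xi_{\alpha_t,\B_t}(x_t)}\to0$.
\end{theorem}

\noindent\textbf{Remark (the original statement):} Theorem~1 of \citet{hspg} has all of these hypotheses, with a particular $R\in(0,\delta_1]$. It also asks that the $f_i$ be bounded below with $L$-Lipschitz gradients, that the margin $\delta_3$ hold on every mini-batch, and that $\epsilon<\min\{\delta_1^2/\delta_2,\,(2\delta_1-R)/(2\delta_2+R)\}$, where $2\delta_2=\max_g\norm{[x^*]_g}$. Let $M$ be the supremum of $\norm{\partial\Psi}$ on $\X$. The assertion is that for each $\tau\in(0,1)$ there exist step sizes $\mathcal O(1/(\sqrt N t))$ below
\[
\bar\alpha:=\min\Big\{\frac{2(1-\epsilon)}L,\ \frac1L,\ \frac{2\delta_1-R-\epsilon(2\delta_2+R)}M\Big\}>0,
\]
and batch sizes $\mathcal O(t)$, such that
\begin{equation}\label{eq:original}
\mathbb P\Big(\lim_{t\to\infty}\E\norm{\xi_{\alpha_t,\B_t}(x_t)}=0\Big)\ge1-\tau.
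\end{equation}
To obtain it, apply Theorem~\ref{thm:main} with $c<\bar\alpha$ and
\[
|\B_t|=\min\big\{N,\ \max\{t,\lceil N-N/(2M)\rceil\}\big\}.
\]
The probability in \eqref{eq:original} is then $1$. This is so whether $\E$ averages over the whole run or over $\B_t$ alone, since $\B_t$ is the full batch for $t\ge N$.

\medskip
\noindent\textbf{Remark (the batch size):} The original statement prints the condition $|\B_t|\le N-N/(2M)$. Its proof assumes $|\B_t|\ge N-N/(2M)$ and lets $|\B_t|$ reach $N$ \citep[Lemmas~7 and~8]{hspg}, as our choice above does. The printed direction has to be corrected, because \eqref{eq:original} is false under it (Section~\ref{sec:examples}). The accompanying claim that the iterates converge to a stationary point with probability at least $1-\tau$ does hold under the printed bound, and indeed for all batch sizes.

\begin{theorem}\label{thm:any}
In Theorem~\ref{thm:main}, prescribe arbitrary batch sizes instead, and draw each $\B_t$ uniformly and independently of the past. Let $\tau\in(0,1)$ and $c\le\sqrt\tau(1-\epsilon)R/(32H)$. Then (i) holds on an event of probability at least $1-\tau$. On that event, (ii) and (iii) hold whenever $e_t\to0$.
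\end{theorem}

\section{Examples}\label{sec:examples}

Both examples satisfy the assumptions of \citet{hspg}, with $\epsilon=0$ and $\lambda=L=\delta_1=\delta_2=R=1$.

\paragraph{The Printed Batch Bound:} Take $n=N=2$, singleton groups, $f_1(x)=\frac12\norm{x-(6,0)}^2$ and $f_2(x)=\frac12\norm x^2$. Then $x^*=(2,0)$, and $\delta_3=1/2$ on every mini-batch. The bound $|\B_t|\le N-N/(2M)$ forces $|\B_t|=1$. For all $x$ and $\alpha$, each coordinate of $\xi_{\alpha,\{i\}}(x)$ is within $1$ of the same coordinate of $\nabla f_i(x)$. Hence the first coordinates of $\xi_{\alpha,\{1\}}(x)$ and $\xi_{\alpha,\{2\}}(x)$ differ by at least $4$. Uniform sampling gives $\E\norm{\xi_{\alpha_t,\B_t}(x_t)}\ge2$ for all $t$, whatever the step sizes.

\paragraph{Harmonic Step Sizes:} Take $n=3$, $N=1$, groups $\{1,2\}$ and $\{3\}$, and $f(x)=\frac12\norm{x-(\frac45,0,3)}^2$. Then $x^*=(0,0,2)$ and $\delta_3=1/10$. Let $\alpha_t=1/(t+m)$ for $t\ge0$, with $m>1/\bar\alpha$. Put $b=(\frac45,0)$ and $w_t=(\frac45,(-1)^t\frac35)$. We claim that
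\[
x_t=(u_t,2),\qquad u_t=\tfrac12\alpha_{t-1}w_t,
\]
is a trajectory of \eqref{eq:step}. It starts within $R/2$ of $x^*$, and the step leaves the third coordinate fixed. Since $(1-\alpha_t)\alpha_{t-1}=\alpha_t$,
\[
\hat u_t:=u_t-\alpha_t(u_t-b)=\alpha_t(b+\tfrac12w_t),\qquad
\hat u_t-\alpha_tw_t=\tfrac12\alpha_tw_{t+1}=u_{t+1}.
\]
The first group is always kept because $w_t^\top w_{t+1}=7/25>0$, which proves the claim.

Here $x_t\to x^*$. However, $\norm{\hat u_t}>\alpha_t$, so the first block of the gradient mapping is $u_t-b+\hat u_t/\norm{\hat u_t}$. Its second entry has absolute value at least $1/\sqrt{17}$ for all $t$. Thus the order $1/t$ and the bound $\bar\alpha$ imply neither \eqref{eq:original} nor the finite identification asserted in Lemma~9 of \citet{hspg}. Their theorem claims only that suitable step sizes exist, and \eqref{eq:schedule} supplies them. Cycles of rescaled subgradient iterates also appear, for another purpose, in \citet{li}.

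\section{Conclusions and Future Work}

The convergence of HSPG reduces to a distance inequality for the whole iterate and a scalar recursion for each redundant group. The first gives convergence of the iterates. The second gives exact zeros, and with them a vanishing gradient mapping. We have not determined which monotone schedules guarantee finite identification, nor bounded the time it takes.

\appendix
\section{Convergence Analysis Proof}\label{app}

\subsection{Proof of Lemma~\ref{lem:delete}}

Suppose the conclusion fails. Since zero groups stay zero, $g$ is then kept at every iteration. Put $r_t:=\norm{[x_t]_g}$. Choose $T$ such that, for $t\ge T$, the gradient bound holds and $2\lambda\alpha_{t-1}\le(2\lambda+\delta)\alpha_t$. For these $t$, the test \eqref{eq:test} gives $r_t\ge\delta\alpha_t$, and the triangle inequality in \eqref{eq:step} gives
\[
r_{t+1}\le|r_t-\lambda\alpha_t|+(\lambda-\delta)\alpha_t\le\max\{r_t-\delta\alpha_t,\ 2\lambda\alpha_t\}.
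\]
Because $\sum\alpha_t=\infty$, the first entry cannot be the maximum for all $t\ge T$. So $r_{t+1}\le2\lambda\alpha_t$ for some $t\ge T$. This bound persists, since $r_t\le2\lambda\alpha_{t-1}$ implies $r_t-\delta\alpha_t\le2\lambda\alpha_t$. Therefore
\[
\delta\alpha_{t+1}\le r_{t+1}\le2\lambda\alpha_t\qquad\text{for all large }t,
\]
which contradicts $\limsup\alpha_{t+1}/\alpha_t>2\lambda/\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\Psi$ is convex on $\X$, the local minimizer $x^*$ minimizes it over $\X$. The first lemma says that the Half-Space Step obeys the usual distance inequality for a subgradient step.

\begin{lemma}\label{lem:distance}
If $x_t,z\in\X$ and $\I^0(x^*)\subseteq\I^0(z)$, then
\[
\norm{x_{t+1}-z}^2\le\norm{x_t-z}^2-2\alpha_t\big(\Psi(x_t)-\Psi(z)\big)+\rho_t(z),
\]
where $\rho_t(z):=H^2\alpha_t^2-2\alpha_te_t^\top(x_t-z)$.
\end{lemma}

\begin{proof}
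For $g\in\I^{\ne0}(x^*)$ we have $\norm{[x_t]_g}\ge2\delta_1-R\ge R$, while the right side of \eqref{eq:test} is at most $cH\le(1-\epsilon)R$. So these groups are kept. Hence $x_{t+1}$ differs from $y_t$ only on groups where $x_{t+1}$ and $z$ both vanish, and $\norm{x_{t+1}-z}\le\norm{y_t-z}$. Now expand $\norm{y_t-z}^2$, using $\norm{y_t-x_t}\le H\alpha_t$ and the subgradient inequality $(\nabla f(x_t)+\lambda s(x_t))^\top(x_t-z)\ge\Psi(x_t)-\Psi(z)$.
\end{proof}

The second lemma is needed because the minimizer may not be unique.

\begin{lemma}\label{lem:minimizers}
If $\norm{z-x^*}<R$ and $\Psi(z)=\Psi^*$, then $\nabla f(z)=\nabla f(x^*)$ and $\I^0(z)=\I^0(x^*)$.
\end{lemma}

\begin{proof}
Let $p:=\nabla f(x^*)$, so that $-p\in\lambda\partial\Omega(x^*)$. The functions $f(x)-p^\top x$ and $\lambda\Omega(x)+p^\top x$ are both minimized over $\X$ at $x^*$. Their sum is $\Psi$, so both are also minimized at the interior point $z$. The first gives $\nabla f(z)=p$. The second gives $\norm{[p]_g}=\lambda$ whenever $[z]_g\ne0$, so $\I^0(x^*)\subseteq\I^0(z)$ by Assumption~\ref{as:margin}. The reverse inclusion follows from $R\le\delta_1$.
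\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the iterates stay in $\X$.} We have $\norm{e_t}\le2H$ when $x_t\in\X$, and $e_t=0$ for $t\ge N$. So, for $x_t,z\in\X$,
\[
|\rho_t(z)|\le\beta_t:=H^2\alpha_t^2+8HR\,\alpha_t\mathbf 1_{t\le N}.
\]
From $\alpha_t\le c/(\sqrt Nt)$ and $\sum_{t\le N}1/t\le2\sqrt N$ we get $\sum_t\beta_t\le2H^2c^2+16HRc\le\frac23R^2$. Induction on $t$, using Lemma~\ref{lem:distance} with $z=x^*$, now shows that all iterates lie in $\X$ and
\begin{equation}\label{eq:sum}
\norm{x_{t+1}-x^*}^2+2\sum_{j\le t}\alpha_j\big(\Psi(x_j)-\Psi^*\big)
\le\frac{R^2}4+\sum_{j\le t}\rho_j(x^*)\le\frac{11}{12}R^2.
\end{equation}

\emph{Step 2: the iterates converge.} By \eqref{eq:sum} and $\sum\alpha_t=\infty$, we have $\liminf\Psi(x_t)=\Psi^*$. So a subsequence converges to a point $\bar x$ with $\Psi(\bar x)=\Psi^*$ and $\norm{\bar x-x^*}<R$. As an interior minimizer, $\bar x$ is stationary. Lemma~\ref{lem:minimizers} allows us to take $z=\bar x$ in Lemma~\ref{lem:distance}, which gives
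\[
\norm{x_t-\bar x}^2\le\norm{x_\ell-\bar x}^2+\sum_{j=\ell}^{t-1}\rho_j(\bar x)\qquad(t>\ell).
\]
The series $\sum_j\rho_j(\bar x)$ converges. Taking $\ell$ far along the subsequence therefore makes the right side arbitrarily small, uniformly in $t$. This proves (i).

\emph{Step 3: the support is identified.} Since $e_t\to0$, Lemma~\ref{lem:minimizers} gives $\nabla f_{\B_t}(x_t)\to\nabla f(\bar x)=\nabla f(x^*)$. Thus $\norm{[\nabla f_{\B_t}(x_t)]_g}\le\lambda-\delta_3$ for $g\in\I^0(x^*)$ and all large $t$. By Lemma~\ref{lem:delete}, these groups are eventually zero. The other groups are nonzero throughout $\X$. This proves (ii).

\emph{Step 4: the gradient mapping vanishes.} Every $v\in\partial\Omega(x_t)$ satisfies $x_t=\prox_{\alpha_t\lambda\Omega}(x_t+\alpha_t\lambda v)$. Proximal maps are nonexpansive, so
\begin{equation}\label{eq:residual}
\norm{\xi_{\alpha_t,\B_t}(x_t)}\le\norm{\nabla f_{\B_t}(x_t)+\lambda v}.
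\end{equation}
For large $t$, Step~3 allows the choice $[v]_g=-[\nabla f_{\B_t}(x_t)]_g/\lambda$ on $\I^0(x^*)$, which makes those blocks of the right side zero. Each remaining block tends to $[\nabla f(\bar x)+\lambda s(\bar x)]_g$, which is zero because $\bar x$ is stationary and $[\bar x]_g\ne0$. This proves (iii). Finally, $v=s(x_t)$ in \eqref{eq:residual} gives $\norm{\xi_{\alpha_t,\B_t}(x_t)}\le H$ for all $t$, so the expectations tend to zero by bounded convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

Only the control of $\sum_j\rho_j$ changes. Let $\chi_j$ be the indicator of $x_j\in\X$, and define the martingales
\[
U_t:=\sum_{j\le t}\chi_j\alpha_je_j,\qquad
V_t:=\sum_{j\le t}\chi_j\alpha_je_j^\top(x_j-x^*).
\]
Orthogonality of the increments gives $\E\norm{U_t}^2\le8H^2c^2$ and $\E V_t^2\le8H^2R^2c^2\le\tau R^4/128$. Both martingales are bounded in $L^2$ and hence converge almost surely. Doob's inequality $\mathbb P(\sup_t|V_t|>a)\le\sup_t\E V_t^2/a^2$ shows that $\sup_t|V_t|\le R^2/4$ with probability at least $1-\tau$.

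Fix an outcome on which this bound holds and both martingales converge. As long as $x_1,\dots,x_t\in\X$,
\[
\sum_{j\le t}\rho_j(z)=H^2\sum_{j\le t}\alpha_j^2-2V_t-2U_t^\top(x^*-z).
\]
For $z=x^*$ this is at most $2H^2c^2+R^2/2\le\frac23R^2$, so \eqref{eq:sum} holds for all $t$ by the same induction. The identity then shows that $\sum_j\rho_j(z)$ converges for every $z$, and Step~2 gives (i). If also $e_t\to0$, Steps~3 and~4 give (ii) and (iii). \qed

\end{document}
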